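\documentclass[a4paper,12pt]{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\GN}{\mathcal{G}^N}

\title{The validity of Young's axiomatization of the Shapley value on a subclass of games is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that no algorithm decides whether efficiency, equal treatment and marginality characterize the Shapley value on a given class of $TU$ games. For every sufficiently large fixed number of players, the problem is equivalent to the halting problem for rational linear subspaces, and it is $\Pi^1_1$-complete for rational polyhedral cones of convex games. Hence no effective sufficient condition covers all the cones on which the characterization holds. With strong monotonicity in place of marginality, and a suitable fixed number of players, the problem is undecidable already for rational affine planes of additive games.
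\end{abstract}

\section{Introduction}

\citet{Young1985} proves that the Shapley value \citep{Shapley1953} is the only efficient and symmetric solution under which a player's payoff depends on her marginal contributions alone. An application rarely involves every transferable utility ($TU$) game, and on a smaller domain the axioms may admit further solutions. One would therefore like to be able to tell, from the description of a class of games, whether Young's axiomatization is valid on it.

The question has been answered for many particular classes. \citet{Young1985} treats the superadditive games, \citet{Neyman1989} the additive group generated by the subgames of a game, \citet{Khmelnitskaya2003} the constant-sum games, and \citet{Markus2011} the irrigation games. On assignment games the axiomatization fails \citep{BrinkPinter2015}. \citet{Pinter2015} gives a general sufficient condition, $M$-closedness, which covers the convex, the monotone and several other classes. He compares it with the arguments of \citet{Young1985} and \citet{Moulin1988}, and notes that none of the three methods subsumes another and that some classes escape all three.

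We show that this situation cannot be remedied by a better method. Fix a sufficiently large player set. For classes given by homogeneous linear equations with integer coefficients, validity is equivalent to the halting problem. For classes given by homogeneous linear inequalities it is $\Pi^1_1$-complete, even if all their games are convex (Theorem \ref{main}). Thus every algorithmically verifiable sufficient condition misses a polyhedral cone on which the axiomatization is valid. The lower bounds hold whether symmetry is read as equal treatment or as anonymity, and whether marginality or strong monotonicity is imposed.

Two further results show that neither complicated games nor many players are the cause. With strong monotonicity, the problem is undecidable for two-dimensional affine families of additive games with a suitable fixed number of players (Theorem \ref{planes}). With marginality, three players suffice if Boolean combinations of linear inequalities are allowed (Theorem \ref{three}). We know of no earlier undecidability result on the validity of an axiomatization of the Shapley value.

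The main step (Proposition \ref{reduction}) shows that Young's axioms can express any system of equations $f(p)+f(q)=0$ in which $(p,q)$ ranges over finitely many polyhedral cones. To encode computations in functional equations we borrow several devices: the fibre product of \citet{Mihailova1958}, a central involution as used by \citet{Slofstra2020}, the piecewise affine simulation of counter machines \citep[see][]{Blondel2001}, and the coding of counters by prime exponents \citep{Minsky1967,Conway1972}. The dilation and averaging operators in the proof of Theorem \ref{planes} are of the kind studied by \citet{BostConnes1995}, and \citet{Grabowski2015} simulates machines on the Fourier side of a group ring for a different problem.

Section \ref{prelim} collects the notions we need from game theory and computability. The theorems are stated and proved in Section \ref{results}.

\section{Preliminaries}\label{prelim}

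Notation: $\mathbb{N}=\{0,1,\ldots\}$, $\R_+=[0,\infty)$, and $N=\{1,\ldots,n\}$ is the player set. A \textit{game} is a function $v:2^N\to\R$ with $v(\emptyset)=0$, and $\GN$ is the vector space of games. We write $v_i'(S)=v(S\cup\{i\})-v(S)$ for $S\subseteq N\setminus\{i\}$. Players $i$ and $j$ are \textit{equivalent}, $i\sim^v j$, if $v_i'$ and $v_j'$ agree on the subsets of $N\setminus\{i,j\}$. A game is \textit{convex} if every $v_i'$ is nondecreasing with respect to inclusion. The \textit{additive} game $S\mapsto\sum_{i\in S}x_i$ is identified with $x\in\R^N$.

A permutation $\sigma$ of $N$ acts by $(\sigma v)(\sigma S)=v(S)$. For $A\subseteq\GN$ put $A^*=\bigcup_\sigma\sigma A$, and call $A$ \textit{anonymous} if $A=A^*$. A \textit{solution} on $A$ is a map $\psi:A\to\R^N$. We consider the following axioms, where $v,w\in A$ and $i,j\in N$:

\begin{itemize}
\item \textit{Pareto optimality} ($PO$): $\sum_{i\in N}\psi_i(v)=v(N)$,
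\item \textit{Equal Treatment Property} ($ETP$): $i\sim^v j$ implies $\psi_i(v)=\psi_j(v)$,
\item \textit{Anonymity} ($AN$): $w=\sigma v$ implies $\psi_{\sigma(i)}(w)=\psi_i(v)$,
\item \textit{Marginality} ($M$): $v_i'=w_i'$ implies $\psi_i(v)=\psi_i(w)$,
\item \textit{Strong Monotonicity} ($SM$): $v_i'\geq w_i'$ implies $\psi_i(v)\geq\psi_i(w)$.
\end{itemize}

Axiom $AN$ implies $ETP$, and $SM$ implies $M$. All five are satisfied by the Shapley value
\[
\phi_i(v)=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\,v_i'(S).
\]
We say that Young's axiomatization is \textit{valid} on $A$ if $\phi$ is the only solution on $A$ satisfying $PO$, $ETP$ and $M$. A \textit{deviation} on $A$ is a map $g:A\to\R^N$ that satisfies $ETP$, $M$ and $\sum_i g_i=0$. A solution $\psi$ satisfies $PO$, $ETP$ and $M$ exactly when $\psi-\phi$ is a deviation. So validity means that every deviation is zero.

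A \textit{rational cone} is the solution set of finitely many homogeneous weak linear inequalities with integer coefficients; it is given to an algorithm by these inequalities. Rational linear and affine subspaces are given by equations.

For computability we follow \citet{Rogers1967}. Hardness and completeness refer to many-one reductions. The class $\Sigma^0_1$ consists of the recursively enumerable sets, and the halting problem is complete for it. The set of programs that halt on every input is $\Pi^0_2$-complete. A set is $\Pi^1_1$ if it is defined by universal quantifiers over the reals followed by an arithmetical condition. A $\Pi^1_1$-complete set is not arithmetical; in particular, neither it nor its complement is recursively enumerable.

A \textit{counter machine} has lines $0,\ldots,L-1$ and counters $c_1,\ldots,c_r\in\mathbb{N}$. Each line carries one instruction: stop; jump to a given line; add a given natural number to a counter and jump; or test a counter, jumping to one line if it is zero, and otherwise decreasing it by one and jumping to another. A \textit{configuration} is a line together with values of the counters. A \textit{transition} is one branch of an instruction other than stop. Counter machines compute all partial recursive functions \citep{Minsky1967}.

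\begin{remark}\label{parity}
We may assume that every transition changes the parity of the line number. Indeed, move the instruction of line $\ell$ to line $2\ell+1$, double its targets, and let line $2\ell$ jump to line $2\ell+1$.
\end{remark}

\section{The main result}\label{results}

We begin with a small case in which Young's axioms turn into functional equations, and validity depends on a relation between two substitutions.

\begin{example}\label{ex}
For $b\in\{4,8\}$ let $A_b$ consist of the additive four-player games $x=(s,2s,t,bt)$, $s,t\in\R$. By $M$, a deviation has the form $g_i(x)=f_i(x_i)$. For $i\leq2<j$, every real number is the common value of $x_i$ and $x_j$ in some game, so by $ETP$ all $f_i$ are the same function $f$. The zero game gives $f(0)=0$, and then $\sum_ig_i=0$ is equivalent to
\[
f(s)+f(2s)=0,\qquad f(t)+f(bt)=0\qquad(s,t\in\R).
\]
For $b=4$ we get $f(t)=f(4t)=-f(t)$, so the axiomatization is valid on $A_4$. It is not valid on $A_8$: take $f(2^j)=(-1)^j$ for $j\in\mathbb{Z}$, and $f=0$ elsewhere.
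\end{example}

We shall need equations of this type in several variables.

\begin{definition}
Let $\K$ be $\R$ or $\R_+$. A \emph{system} of size $(k,m)$ over $\K$ is a list of $m\geq1$ rational cones $R_1,\ldots,R_m\subseteq\K^k\times\K^k$. Its \emph{domain} $D\subseteq\K^k$ is the union of the two projections of all these cones. The system is \emph{rigid} if $f=0$ is the only function $f:D\to\R$ such that
\begin{equation}\label{system}
f(p)+f(q)=0\qquad\text{for all }(p,q)\in R_1\cup\dots\cup R_m.
\end{equation}
It is \emph{linear} if $\K=\R$ and every $R_l$ is a subspace.
\end{definition}

Since $(0,0)\in R_1$, equation \eqref{system} always gives $f(0)=0$. Systems are the tool by which we prove the following theorem.

\begin{theorem}\label{main}
There is an $n_0$ such that, for every fixed player set $N$ with $|N|\geq n_0$, the following hold.
\begin{itemize}
\item[(a)] The set of rational linear subspaces $A\subseteq\GN$ on which Young's axiomatization is valid is $\Sigma^0_1$-complete.
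\item[(b)] The set of rational cones $A\subseteq\GN$ on which Young's axiomatization is valid is $\Pi^1_1$-complete, even if only cones of convex games are considered.
\end{itemize}
Both hardness assertions remain true if we replace $ETP$ by $AN$, $M$ by $SM$, or the domain $A$ by $A^*$, in any combination.
\end{theorem}

The first task is to translate systems into classes of games.

\begin{proposition}\label{reduction}
Given a system of size $(k,m)$, and any $n$ above a bound depending only on $k$ and $m$, one can compute a rational cone $A\subseteq\GN$ with the following properties.
\begin{itemize}
\item[(i)] If the system is rigid, then Young's axiomatization is valid on $A$.
\item[(ii)] If it is not rigid, then some solution on $A^*$ satisfies $PO$, $AN$ and $SM$, and differs from $\phi$ on $A$.
\item[(iii)] If the system is linear, then $A$ is a subspace. If $\K=\R_+$, then $A$ consists of convex games.
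\end{itemize}
\end{proposition}

The cone will consist of games on weighted graphs. For weights $y_{ij}=y_{ji}$, $i\neq j$, put
\[
v_y(S)=\sum_{\{i,j\}\subseteq S}y_{ij}-\sum_{i\in S,\ j\notin S}y_{ij}.
\]
Up to an additive game and a factor, these are the games of \citet{Deng1994}. We call $(y_{ij})_{j\neq i}$ the \textit{row} of Player $i$.

\begin{lemma}\label{graph}
Let $v=v_y$ and $w=v_z$.
\begin{itemize}
\item[(1)] $v_i'=w_i'$ if and only if $i$ has the same row in $y$ and in $z$.
\item[(2)] $i\sim^v j$ if and only if $y_{il}=y_{jl}$ for all $l\neq i,j$.
\item[(3)] If $v_i'\geq w_i'$, then $v_i'=w_i'$.
\item[(4)] If $y\geq0$, then $v$ is convex.
\end{itemize}
\end{lemma}

\begin{proof}
We have $v_i'(S)=3\sum_{j\in S}y_{ij}-\sum_{j\neq i}y_{ij}$. This gives (4), and it gives (1) and (2) on taking $S$ empty or a singleton. If each $j\neq i$ belongs to $S$ independently with probability $1/3$, then both $v_i'(S)$ and $w_i'(S)$ have mean zero. This proves (3).
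\end{proof}

\begin{proof}[Proof of Proposition \ref{reduction}]
There are $4m+1$ \textit{workers}: two ordered pairs of workers for each cone $R_l$, and one more worker $o$. There are also disjoint groups $H_0,\ldots,H_{k+1}$ of \textit{helpers}, where $|H_a|=2^a$ for $a\leq k$, and $|H_{k+1}|=2^K$ with $K>k$ and $2^K>4m+1$. Let $H_0=\{h_0\}$. Only edges between a worker and a helper may have nonzero weight, so any further players have zero rows.

Each paired worker $j$ receives a \textit{label} $(t_j,p_j,s_j)\in\K\times\K^k\times\K$. Number its coordinates $0,\ldots,k+1$. All edges from $j$ to $H_a$ have coordinate $a$ of the label as their weight. For each pair $(j,j')$ belonging to $R_l$ we require
\[
(p_j,p_{j'})\in R_l\qquad\text{and}\qquad s_j=s_{j'}.
\]
The edges from $o$ to $H_{k+1}$ have weight zero. The edges from $o$ to the other helpers have arbitrary weights in $\K$, not necessarily constant on the groups. Let $A$ be the set of all games $v_y$ so obtained. It is a rational cone, it can be computed from the system, and (iii) holds by Lemma \ref{graph}.

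\bigskip

(i) Let $g$ be a deviation on $A$. We use Lemma \ref{graph} without further mention.

(A) In the zero game all players are equivalent, so $g(0)=0$. By $M$, $g_i=0$ whenever $i$ has a zero row.

(B) If the only nonzero weight is on an edge $\{o,h\}$, then $o\sim h$, so $g=0$ at this game by (A). If all nonzero weights are on edges at $o$, then each other player has a zero row or a row from a game of the preceding kind. Hence $g_i=0$ for $i\neq o$, and so $g_o=0$. Every admissible row of $o$ occurs in such a game. Thus $g_o=0$ on $A$.

(C) Suppose that $s_j=0$. Give $o$ the same weights towards the helpers as $j$ has. The new game is in $A$, the row of $j$ is unchanged, and $j\sim o$. Thus $g_j=0$ whenever $s_j=0$.

(D) In any game of $A$, set all weights to zero except those at $h_0$. The new game is in $A$, and the row of $h_0$ is unchanged. By (A)--(C), $g$ vanishes there for all other players, hence for $h_0$ as well. Thus $g_{h_0}=0$ on $A$.

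(E) Let $h\neq h_0$ be a helper. The weights at $h_0$ are unconstrained in $\K$, so we may give $h_0$ the same weights towards the workers as $h$ has. Then $h\sim h_0$, and the row of $h$ is unchanged. Thus $g_h=0$ on $A$.

(F) Fix $t,s\in\K$. For a paired worker $j$ let $D_j$ be the set of admissible values of $p_j$, which is a projection of some $R_l$. For $p\in D_j$ let $f_j(p)$ be the value of $g_j$ at the games in which $j$ has label $(t,p,s)$; this is well defined by $M$. Let $p\in D_j\cap D_{j'}$. If $j$ and $j'$ are in different pairs, they can have the label $(t,p,s)$ simultaneously, so $f_j(p)=f_{j'}(p)$ by $ETP$. If they form a pair, the same equality follows by comparing both with the counterpart of $j$ in the second pair belonging to the same cone.

So the $f_j$ are restrictions of one function $f:D\to\R$. For $(p,q)\in R_l$, give one pair belonging to $R_l$ the labels $(t,p,s)$ and $(t,q,s)$, and give all other workers zero rows. By (A), (D) and (E), the equation $\sum_ig_i=0$ reads $f(p)+f(q)=0$. Rigidity yields $f=0$. As $t$ and $s$ were arbitrary, $g=0$.

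\bigskip

(ii) Let $f\neq0$ satisfy \eqref{system}. Denote by $\mu(t,p,s)$ the multiset of nonzero entries in the row of a worker with label $(t,p,s)$. The group sizes are distinct powers of two. Hence the binary expansion of the multiplicity of a number $c\neq0$ shows which coordinates of the label equal $c$, and $\mu$ is injective.

For arbitrary weights $y$ and any player $i$, put $g_i(v_y)=sf(p)$ if the nonzero entries of the row of $i$ form a multiset $\mu(t,p,s)$ with $s\neq0$ and $p\in D$. Put $g_i(v_y)=0$ otherwise. Then $g$ satisfies $AN$ and $M$.

A multiset $\mu(t,p,s)$ with $s\neq0$ has at least $2^K$ elements. In a game of $A$, a helper has at most $4m+1<2^K$ nonzero entries, while $o$ and the workers with $s_j=0$ have at most $2^{k+1}-1<2^K$. So on $A$ we have $g_j=s_jf(p_j)$ for the paired workers, and $g_i=0$ for all other players. In particular $g$ is not zero on $A$. By \eqref{system} the two terms of each pair cancel, so $\sum_ig_i=0$ on $A$, and by $AN$ also on $A^*$. Therefore $\phi+g$ satisfies $PO$, $AN$ and $M$ on $A^*$. By Lemma \ref{graph}(3) it satisfies $SM$.
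\end{proof}

We now show that rigidity is hard to decide, starting with linear systems.

\begin{proposition}\label{linear}
For some fixed $m$, rigidity of linear systems of size $(8,m)$ is $\Sigma^0_1$-hard.
\end{proposition}

\begin{proof}
By the Novikov--Boone theorem there is a finitely presented group $G=\langle X\mid Y\rangle$ for which the set of words equal to $1$ is $\Sigma^0_1$-complete \citep[Chapter 12]{Rotman1995}. Let $F$ be the free group on $X$ and two new letters $\xi,\eta$. Since $SL_2(\mathbb{Z})$ contains free groups of every finite rank, we may regard $F$ as a subgroup of $SL_2(\mathbb{Z})$.

Given a word $w$ over $X$, put $a=w\xi w^{-1}\xi^{-1}$ and $c=\eta a\eta^{-1}a^{-1}$. Identify $\R^8$ with the pairs $(P,Q)$ of real $2\times2$ matrices, and consider the equations
\begin{equation}\label{groupeq}
\begin{aligned}
f(P,Q)+f(-P,Q)&=0,\\
f(P,Q)+f(-xP,xQ)&=0\qquad(x\in X\cup\{\xi,\eta\}),\\
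f(P,Q)+f(-rP,Q)&=0\qquad(r\in Y),\\
f(P,Q)+f(cP,Q)&=0,
\end{aligned}
\end{equation}
required for all $(P,Q)$. They form a linear system whose size does not depend on $w$. We claim that it is rigid if and only if $w=1$ in $G$.

If: Let $F\times F$ act on $\R^8$ by left multiplication. By the first three lines of \eqref{groupeq}, the subgroup that leaves $f$ invariant contains all $(x,x)$ and all $(r,1)$. So it contains $(uru^{-1},1)$ for every $u\in F$, and hence $(z,1)$ for every $z$ in the normal closure of $Y$ in $F$. If $w=1$ in $G$, then $c$ lies in this normal closure, and the last line of \eqref{groupeq} gives $2f=0$.

Only if: Let $w\neq1$ in $G$. Then $a$ has infinite order in the free product $G*\langle\xi\rangle$. Let $J$ generate a group of order two. The map $a\mapsto aJ$, $J\mapsto J$ is an automorphism of the subgroup $\langle a\rangle\times\langle J\rangle$ of $(G*\langle\xi\rangle)\times\langle J\rangle$. As in \citet[Corollary 3.3]{Slofstra2020}, form the HNN extension
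\[
\Gamma=\bigl\langle (G*\langle\xi\rangle)\times\langle J\rangle,\ \eta\ \bigm|\ \eta a\eta^{-1}=aJ,\ \eta J\eta^{-1}=J\bigr\rangle.
\]
A group embeds in each of its HNN extensions \citep[Chapter 11]{Rotman1995}, so $J$ is a central element of order two in $\Gamma$. The natural homomorphism $F\to\Gamma$ sends $Y$ to $1$ and $c$ to $J$.

For $u\in F$ let $\chi(u)$ be $1$ if the image of $u$ is $1$, let it be $-1$ if the image is $J$, and $0$ otherwise. Then $\chi(xux^{-1})=\chi(ru)=\chi(u)$ and $\chi(cu)=-\chi(u)$. Put
\[
f(\pm P,Q)=\pm\chi(PQ^{-1})\qquad(P,Q\in F),
\]
and $f=0$ outside $(\pm F)\times F$. This is well defined, because $F$ is torsion-free and so $-I\notin F$. The substitutions in \eqref{groupeq} preserve $(\pm F)\times F$ and its complement. Hence $f$ solves \eqref{groupeq}, and $f(I,I)=1$.
\end{proof}

Inequalities make the problem much harder, because they allow a machine to read the digits of an arbitrary real number.

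\begin{proposition}\label{cones}
For some fixed $(k,m)$, rigidity of systems of size $(k,m)$ over $\R_+$ is $\Pi^1_1$-hard.
\end{proposition}

\begin{proof}
Code the finite sequences of natural numbers bijectively: the empty sequence has code $0$, and appending $a$ to the sequence with code $u$ gives the code $2^a(2u+1)$. A \textit{tree} is a set of finite sequences closed under initial segments. By Kleene's normal form theorem there are trees $T_e$, $e\in\mathbb{N}$, such that ``$u$ codes a member of $T_e$'' is a primitive recursive relation, and the set of $e$ for which $T_e$ has no infinite branch is $\Pi^1_1$-complete \citep[see][Chapter 16]{Rogers1967}.

\bigskip

(I) The machine. We equip a counter machine with a real register $x$ and a \textit{read} instruction having two transitions. If $0<x<1/3$, it reads the digit $0$ and replaces $x$ by $3x$. If $1/3<x<2/3$, it reads the digit $1$ and replaces $x$ by $3x-1$. All other transitions require $0<x<1$ and leave $x$ unchanged. The machine stops when no transition applies. For given $e$, it repeats the following round.
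\begin{enumerate}
\item Clear all counters except $c_1$, and add $e$ to $c_2$.
\item Read digits up to and including the first $1$, counting the zeros in $c_3$.
\item Replace $c_1$ by $2^{c_3}(2c_1+1)$. Stop unless $c_1$ codes a member of $T_{c_2}$.
\end{enumerate}
The clearing in step 1 and the calculations in step 3 are primitive recursive. Hence they can be done by loop programs \citep{MeyerRitchie1967}. With auxiliary counters, these are built from increments by concatenation and by loops ``while $c>0$, decrease $c$ and run $\mathcal{Q}$'', where $\mathcal{Q}$ does not mention $c$. By induction on its structure, such a program terminates when started at \emph{any} line with \emph{any} counter values. We also apply Remark \ref{parity}. Only the constant in one instruction depends on $e$.

Suppose that the machine runs forever from some configuration. It cannot stay in step 1 or step 3. It cannot stay in step 2 either, since a positive number cannot be tripled forever and remain below $1/3$. So it completes infinitely many rounds, and the successive values of $c_1$ describe an infinite branch of $T_e$.

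Conversely, let $C$ be the set of numbers $\sum_{j\geq1}d_j3^{-j}$ with all $d_j\in\{0,1\}$ and infinitely many $d_j=1$. If $(a_1,a_2,\ldots)$ is a branch of $T_e$, let $x\in C$ have the digits $0^{a_1}10^{a_2}1\ldots$. Started at step 1 with this $x$ and with $c_1=0$, the machine runs forever.

\bigskip

(II) The equations. A point $z=(z_0,\ldots,z_r,x)\in\R_+^{r+2}$ represents the configuration with line $\lfloor z_0\rfloor$, counters $\lfloor z_1\rfloor,\ldots,\lfloor z_r\rfloor$ and register $x$. To a transition $\theta$ from line $\ell$ we attach a closed box $B_\theta$, defined as follows:
\begin{itemize}
\item $z_0\in[\ell,\ell+1]$;
\item for $1\leq a\leq r$, $z_a$ lies in $[0,1]$ if $\theta$ requires $c_a=0$, in $[1,\infty)$ if it requires $c_a>0$, and in $[0,\infty)$ otherwise;
\item $x$ lies in the closure of the interval required by $\theta$.
\end{itemize}
Let $\alpha_\theta:B_\theta\to\R_+^{r+2}$ be the affine map that performs $\theta$: it adds an integer vector to $(z_0,\ldots,z_r)$ and changes $x$ as $\theta$ does. Let $Z$ be what remains of $\R_+^{r+2}$ after removing the interiors, taken in $\R^{r+2}$, of all the $B_\theta$. Then $Z$ is a finite union of closed rational boxes, possibly degenerate or unbounded, and it does not depend on $e$. Consider the equations
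\begin{equation}\label{dyn}
\Phi(z)=0\quad(z\in Z),\qquad \Phi(z)+\Phi(\alpha_\theta z)=0\quad(z\in B_\theta)
\end{equation}
for a function $\Phi:\R_+^{r+2}\to\R$.

If $\Phi$ solves \eqref{dyn} and $\Phi(z)\neq0$, then $z$ is interior to some $B_\theta$. So $\theta$ applies to the configuration represented by $z$, the point $\alpha_\theta z$ represents the next configuration, and $\Phi(\alpha_\theta z)\neq0$. Repeating this we obtain an infinite run, so $T_e$ has an infinite branch.

For the converse, call $z$ \textit{regular} if $z_0,\ldots,z_r\in\mathbb{N}+\frac12$ and $x\in C$. The set $C$ is the union of $C/3\subseteq(0,\frac16]$ and $(1+C)/3\subseteq(\frac13,\frac12]$. It follows that no regular point is on the boundary of a box $B_\theta$, and that $z\in B_\theta$ is regular if and only if $\alpha_\theta z$ is. Put $\Phi(z)=(-1)^{\lfloor z_0\rfloor}$ if $z$ is regular and the machine runs forever from its configuration, and $\Phi(z)=0$ otherwise. Since transitions change the parity of the line, $\Phi$ solves \eqref{dyn}. If $T_e$ has an infinite branch, then $\Phi\neq0$ by (I).

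\bigskip

(III) The system. Let $k=r+3$. Take the cone $\{((0,z),0):z\in\R_+^{r+2}\}$ and the closures of the sets
\begin{gather*}
\{(\lambda(1,z),\lambda(1,\alpha_\theta z)):\lambda>0,\ z\in B_\theta\},\\
\{(\lambda(1,z),0):\lambda>0,\ z\in B\},
\end{gather*}
where $\theta$ runs over the transitions and $B$ over the boxes that make up $Z$. These are rational cones computable from $e$, and their number does not depend on $e$. The domain is $\R_+^k$. Taking closures only adds pairs both of whose members have first coordinate zero. So \eqref{system} says precisely that $f(0,z)=0$ for all $z$, and that $z\mapsto f(\lambda,\lambda z)$ solves \eqref{dyn} for every $\lambda>0$. By (II), the system is rigid if and only if $T_e$ has no infinite branch.
\end{proof}

For the upper bounds we describe what a derivation from the axioms looks like. A \textit{pattern} $\mathcal{P}$ of length $d$ is a set of conditions of the forms $i\sim^{w_a}j$ and $(w_a)_i'=(w_b)_i'$ on unspecified games $w_1,\ldots,w_d$. To these conditions attach the equations $g_{ai}=g_{aj}$ and $g_{ai}=g_{bi}$ respectively, and add $\sum_ig_{ai}=0$ for each $a$. The pattern is \textit{conclusive} if these equations imply $g_{1i}=0$ for all $i$; this can be checked by Gaussian elimination. Let $A_{\mathcal{P}}$ be the set of $w_1\in A$ for which there are $w_2,\ldots,w_d\in A$ such that all conditions of $\mathcal{P}$ hold.

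\begin{lemma}\label{patterns}
Young's axiomatization is valid on $A\subseteq\GN$ if and only if $A$ is the union of the sets $A_{\mathcal{P}}$ over the conclusive patterns $\mathcal{P}$.
\end{lemma}

\begin{proof}
If: Every deviation vanishes on $A_{\mathcal{P}}$ when $\mathcal{P}$ is conclusive.

Only if: Consider the real vector space with basis $A\times N$. Each equation in the definition of a deviation corresponds to a vector of this space, and the deviations are the linear functionals that annihilate all these vectors. If every deviation is zero, the vectors span the space. So for each $v\in A$, finitely many of the equations imply $g(v)=0$. The games and conditions occurring in them give a conclusive pattern with $w_1=v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Hardness follows from Propositions \ref{reduction}, \ref{linear} and \ref{cones}. Validity on $A$ implies validity on each $\sigma A$, hence on $A^*$. So in the rigid case even the weakest version of the axioms characterizes $\phi$ on both domains, and in the other case even the strongest version fails on both. This proves the last sentence of the theorem.

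If $A$ is a rational cone, then each $A_{\mathcal{P}}$ is a projection of a rational cone, and it can be computed by Fourier--Motzkin elimination. By Lemma \ref{patterns}, validity says that for every real vector $v$, either $v\notin A$ or $v\in A_{\mathcal{P}}$ for some conclusive $\mathcal{P}$. This is a $\Pi^1_1$ condition. Whether $A$ consists of convex games is decidable, so (b) follows.

If $A$ is a subspace, so is each $A_{\mathcal{P}}$. A finite-dimensional real vector space is not a countable union of proper subspaces. Hence validity holds if and only if $A=A_{\mathcal{P}}$ for a single conclusive $\mathcal{P}$. This is a $\Sigma^0_1$ condition, which proves (a).
\end{proof}

\begin{corollary}\label{methods}
Let $|N|\geq n_0$.
\begin{itemize}
\item[(1)] If an algorithm accepts only rational cones on which Young's axiomatization is valid, then it fails to accept some rational cone of convex games on which the axiomatization is valid. The algorithm is not required to halt on the inputs that it does not accept.
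\item[(2)] For the rational subspaces $A$ on which the axiomatization is valid, the least length of a conclusive pattern with $A=A_{\mathcal{P}}$ is not bounded by any computable function of the description of $A$.
\end{itemize}
\end{corollary}

\begin{proof}
Otherwise, in case (1) a $\Pi^1_1$-complete set would be recursively enumerable, and in case (2) a finite search would decide a $\Sigma^0_1$-complete set.
\end{proof}

\begin{remark}
The $M$-closedness of a rational cone \citep{Pinter2015} is a first-order statement about linear inequalities, so it is decidable, and Corollary \ref{methods}(1) applies to it. The corollary applies equally to the search for a proof of validity in any sound, recursively axiomatized theory.
\end{remark}

The classes of Proposition \ref{reduction} were chosen so that $SM$ says no more than $M$, and the solutions constructed on them are discontinuous. Undecidability does not depend on either feature. It occurs for planes of additive games like those of Example \ref{ex}, with competing solutions that are strictly monotone and continuously differentiable.

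\begin{theorem}\label{planes}
There is a player set $N$ for which the following problem is $\Pi^0_2$-hard: given a two-dimensional rational affine subspace $A$ of additive games, decide whether $\phi$ is the only solution on $A$ satisfying $PO$, $ETP$ and $SM$. The same holds with $AN$ in place of $ETP$, and also if only continuously differentiable solutions are admitted.
\end{theorem}

\begin{proof}
We reduce from the question whether program $e$ halts on every input.

\bigskip

(I) The machine. Call a configuration of a counter machine \textit{initial} if its line is $0$ and all counters except possibly $c_1$ are zero. We use the following machine, which has no real register. Line $0$ adds $e$ to $c_2$. The machine then runs a fixed universal program on $c_2$ and a copy of $c_1$. If this computation halts, the machine clears all counters except $c_1$ and jumps to line $0$. There is no other jump to line $0$. So from the initial configuration with $c_1=u$, the machine returns to that same configuration if program $e$ halts on $u$. Otherwise it runs forever without revisiting line $0$.

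Choose distinct odd primes $p_0,\ldots,p_r$. An odd integer $\nu$ represents the configuration whose line and counters are the exponents of $p_0,\ldots,p_r$ in $\nu$; unused line numbers count as stop lines. A transition $\theta$ multiplies $\nu$ by a fixed ratio $a_\theta/b_\theta$ of products of these primes. Let $\gamma(\nu)$ be the resulting integer, when some transition applies. Only $a_{\theta_0}$ depends on $e$, where $\theta_0$ is the transition from line $0$.

\bigskip

(II) The operator. Call $h$ \textit{antiperiodic} if $h(t+1)=-h(t)$ for all $t\in\R$. For odd $a\geq1$ put
\[
(U_ah)(t)=h(at),\qquad (V_ah)(t)=\frac1a\sum_{l=0}^{a-1}h\Bigl(\frac{t+2l}{a}\Bigr).
\]
Both operators preserve antiperiodicity. For $V_a$, note that $V_ah$ has period $2$ and changes sign under translation by the odd number $a$. They are bounded on the Hilbert space $\mathcal{H}$ of locally square integrable antiperiodic complex functions, which has the orthonormal basis $\omega_\nu(t)=\exp(\pi\mathrm{i}\nu t)$, $\nu$ odd. We have $U_a\omega_\nu=\omega_{a\nu}$. Moreover $V_a\omega_\nu=\omega_{\nu/a}$ if $a$ divides $\nu$, and $V_a\omega_\nu=0$ otherwise.

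Thus $U_aV_a$ is the projection onto the frequencies divisible by $a$. Differences and products of these projections give the projection $P_\theta$ onto the frequencies to which $\theta$ applies, and the projection $P$ onto those that represent initial configurations. The operator
\[
T=\sum_\theta V_{b_\theta}U_{a_\theta}P_\theta
\]
sends $\omega_\nu$ to $\omega_{\gamma(\nu)}$, or to $0$ if no transition applies. Each summand has norm at most $1$. So we can choose a rational $\varepsilon\in(0,1)$, independent of $e$, such that $\varepsilon\|T\|<1$ and $\varepsilon a_\theta<1$ for all $\theta\neq\theta_0$. Put
\[
E=I-P-\varepsilon T.
\]

On expanding, $(Eh)(t)$ becomes a linear combination of values of $h$ at nonconstant rational affine functions of $t$. The coefficients are rational and independent of $e$. Multiply by a common denominator $\kappa$, replace each $-h(\tau)$ by $h(\tau+1)$, and write integer multiples as repeated terms. We obtain
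\begin{equation}\label{expand}
\kappa\,(Eh)(t)=\sum_{i=3}^n h(\lambda_it+\beta_i)\qquad\text{for every antiperiodic }h,
\end{equation}
where $\lambda_i\neq0$ and $\beta_i$ are rationals computable from $e$, and $n$ is independent of $e$. Let
\[
A=\{(s,\ s+1,\ \lambda_3t+\beta_3,\ \ldots,\ \lambda_nt+\beta_n):s,t\in\R\}.
\]

\bigskip

(III) Suppose that program $e$ halts on every input, and let $\psi$ satisfy $PO$, $ETP$ and $SM$ on $A$. As in Example \ref{ex}, $\psi_i(x)=x_i+f(x_i)$ for a single function $f:\R\to\R$. By $SM$, $t+f(t)$ is nondecreasing, so $f$ is measurable and locally bounded. Axiom $PO$ reads
\[
f(s)+f(s+1)+\sum_{i=3}^nf(\lambda_it+\beta_i)=0\qquad(s,t\in\R).
\]
Hence $f(s)+f(s+1)$ is a constant $2c$, and $h=f-c$ is antiperiodic. By \eqref{expand}, $\kappa Eh=-nc$. The left side is antiperiodic, so $c=0$. Therefore $f\in\mathcal{H}$ and $Ef=0$.

It follows that $f=(I-\varepsilon T)^{-1}Pf=\sum_{j\geq0}\varepsilon^jT^jPf$. Applying $P$ gives
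\[
\Bigl(\sum_{j\geq1}\varepsilon^jPT^j\Bigr)Pf=0.
\]
If $\nu$ represents an initial configuration, then $PT^j\omega_\nu\in\{0,\omega_\nu\}$ for every $j$, and $PT^j\omega_\nu=\omega_\nu$ for some $j\geq1$. So on the range of $P$ the operator in parentheses is diagonal with positive entries. Hence $Pf=0$, and $f=0$ almost everywhere. As $t+f(t)$ is nondecreasing, $f=0$ everywhere, that is, $\psi=\phi$.

\bigskip

(IV) Suppose that program $e$ does not halt on $u$. Let $\nu_0>0$ represent the initial configuration with $c_1=u$, and put $\nu_{j+1}=\gamma(\nu_j)$. The uniformly convergent series $h=\sum_{j\geq0}\varepsilon^j\omega_{\nu_j}$ satisfies $Ph=\omega_{\nu_0}$ and $\varepsilon Th=h-\omega_{\nu_0}$. So $Eh=0$ at every point. Since $E$ has real coefficients, $f=\operatorname{Re}h$ also satisfies $Ef=0$, and $f(0)>0$.

The run uses $\theta_0$ only once, so $\sum_j\varepsilon^j\nu_j<\infty$ by the choice of $\varepsilon$. Thus $f$ has a bounded continuous derivative. For small $\delta>0$ the function $t+\delta f(t)$ is strictly increasing. The solution $\psi_i(x)=x_i+\delta f(x_i)$ is then continuously differentiable and satisfies $AN$ and $SM$. It satisfies $PO$ by antiperiodicity and \eqref{expand}, and it differs from $\phi$.
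\end{proof}

The player sets above are large, and we have not tried to minimize them. If the class need not be a convex set, a short argument brings the number of players down to three.

\begin{theorem}\label{three}
Let $|N|=3$. It is undecidable whether Young's axiomatization ($PO$, $ETP$, $M$) is valid on an anonymous class given by a Boolean combination of rational affine inequalities.
\end{theorem}

\begin{proof}
It is undecidable whether a given two-counter machine stops from every configuration \citep{Blondel2001}. Take such a machine with $L$ lines, normalized as in Remark \ref{parity}. A point $z=(z_1,z_2)$ of $D=(0,L]\times(0,1]$ represents the configuration $(\ell,c_1,c_2)$ determined by
\[
z=(\ell+\zeta_1,\zeta_2),\qquad 2^{-c_a-1}<\zeta_a\leq2^{-c_a}\quad(a=1,2).
\]
Here $c_a=0$ means $\zeta_a>1/2$, and changing $c_a$ amounts to multiplying $\zeta_a$ by a power of two. So one step of the machine is a map $\alpha=(\alpha_1,\alpha_2):D\to D\cup\{0\}$ with finitely many rational affine pieces, where $\alpha(z)=0$ at the stop lines.

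Let $u_S$ be the unanimity game: $u_S(T)=1$ if $S\subseteq T$, and $u_S(T)=0$ otherwise. For $v=\sum_Sd_Su_S$, the function $v_i'$ determines, and is determined by, the $d_S$ with $i\in S$. Put
\[
v^z=z_1u_{\{1\}}+z_2u_{\{1,3\}}+\alpha_1(z)u_{\{2\}}+\alpha_2(z)u_{\{2,3\}}.
\]
Let $A_0$ be the span of the $u_S$ with $|S|=2$, and let $A=A_0\cup\{v^z:z\in D\}^*$. This class has the required form.

Let $g$ be a deviation on $A$. Steps (A) and (B) in the proof of Proposition \ref{reduction}, with the $d_{\{i,j\}}$ as weights and any player in the role of $o$, show that $g=0$ on $A_0$. By $M$, $g_i=0$ at every game of $A$ with $d_{\{i\}}=0$. Hence $g_3(v^z)=0$, and $g(v^z)=0$ if $\alpha(z)=0$. If $\alpha(z)\neq0$, then Player 2 has the same marginal contributions in $v^z$ as in $\tau v^{\alpha(z)}$, where $\tau$ exchanges Players 1 and 2. The same statements hold for the permuted games. If the machine stops from every configuration, induction on the length of the run therefore gives $g(\sigma v^z)=0$ for all $\sigma$ and $z$.

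Otherwise, put $\Phi(z)=(-1)^\ell$ if $z\in D$ represents a configuration with line $\ell$ and an infinite run, and $\Phi=0$ at all other points of $\R^2$. Then $\Phi(z)+\Phi(\alpha(z))=0$ on $D$. So
\[
g_i(v)=\Phi\Bigl(d_{\{i\}},\ \sum_{j\neq i}d_{\{i,j\}}\Bigr)
\]
is a nonzero deviation on $A$.
\end{proof}

\begin{remark}
Our reductions produce classes that are convex sets, and classes that are anonymous. We claim no lower bound for classes that have both properties at once, as the superadditive, the monotone and the convex games do. What the theorems show is that an effective criterion for Young's axiomatization cannot rest on either property alone.
\end{remark}

\end{document}
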